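\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dm}{d_{\min}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rint}{\mathcal{R}^{\mathrm{int}}_n}
\newcommand{\Rend}{\mathcal{R}^{\mathrm{end}}_n}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf Systematically Missing Parts of Unknown Shape:\\ A Sharp Smoothness Threshold for Mean Estimation}
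\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curves are observed up to a random endpoint that depends on the curve. Liebl and Rameseder (2019) estimate the mean function when this dependence acts only through the first $K$ monomials. Here the monomials are replaced by $K$ unknown shapes that are linearly independent on the commonly observed interval, and the cost of not knowing them is determined. The curves are $\beta$-H\"older with bounded conditional fourth moments, the endpoint density is bounded above and below, and the dependence satisfies a Wronskian-type condition. The minimax integrated squared error is then of order $1/n$ if $\beta>K$, of order $(\log n)/n$ if $\beta=K$, and of order $n^{-(2\beta+1)/(2K+1)}$ if $\beta<K$. With known shapes, $1/n$ is attainable for every $\beta>0$. At the right end of the domain the threshold is $K+1/2$. The lower bounds persist if the endpoint distribution and the conditional mean on the commonly observed interval are known. In that case the order of the integrated risk is also found without the density and Wronskian conditions. Finally, an example shows that the underlying independence assumption does not identify the covariance function, even for vertical shifts.
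\end{abstract}

\section{Introduction}\label{sec:int}
In many functional data sets the curves break off early, so that $X_i$ is recorded only on a subinterval $[0,d_i]$ of $[0,1]$. Most of the theory for incomplete curves assumes that they are Missing Completely At Random (MCAR); see, for instance, \citet{Kraus}, \citet{DP} and \citet{KL}. The minimax theory of \citet{CY} for the mean likewise uses sampling points that do not depend on the curves. \citet{OHKL} test the MCAR assumption and reject it for electricity price curves. \citet{AHO} treat Gauss--Markov processes whose dropout depends on previously observed values.

\citet{LR} allow $d_i$ to depend on the vertical shift of $X_i$. Their estimator averages derivatives, which are free of the shift, and returns to the mean by the Fundamental Theorem of Calculus (FTC). They state pointwise $\sqrt n$-consistency, and they extend the construction to $K$ times differentiable curves whose endpoint depends on the first $K$ monomial components. The method needs the shapes that carry the dependence to be known. This is a real restriction. If the endpoint of a Gaussian curve is driven by its average level, the relevant shape is $t\mapsto\int\sigma(s,t)\,ds$, where $\sigma$ is the unknown covariance function (Section \ref{sec:ex}).

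We ask how far the parametric rate extends when the $K$ shapes are unknown. Under the moment, visibility and regularity conditions of Section \ref{ssec:set}, the minimax integrated squared error for $\beta$-H\"older curves is of order $1/n$ if and only if $\beta>K$. Each unknown shape thus costs one derivative. At $\beta=K$, the number of derivatives used by \citet{LR}, the loss is exactly a factor $\log n$. For the value $\mu(1)$ of the mean the threshold is $K+1/2$. We determine the order of both risks for all $\beta>0$ and $K\ge1$.

The threshold has a simple explanation. A shape can be learned at $t=1-u$ only from the roughly $nu$ curves with $d_i>1-u$. On so short a range, the constant and the $K$ conditional mean coefficients of the shapes are almost collinear: some combination of them is $O(u^K)$. The effective sample size is therefore $nu^{2K+1}$. Smoothness works in the other direction, because a curve leaves its Taylor extrapolation over the distance $u$ by only $O(u^\beta)$.

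Dropout driven by random coefficients of known shapes goes back to \citet{WC}. For unknown shapes, the closest work concerns factor models for panels with staggered treatment adoption. \citet{CT} identify such models by using the adoption date as an instrument, and we use $d_i$ in the same way. \citet{IKM} work with the linear bridge functions that reappear in Lemma \ref{lem:bridge}. Our weights are ridge versions of synthetic control weights \citep{ADH}. They are close to those of \citet{AS}, who use cohort averages and allow weak factors. Lower bounds for staggered panels are given by \citet{YW} and \citet{BBK}. These results are in discrete time and rely on comparison units that span the factor space. In our problem the comparison group both vanishes and degenerates as $t\to1$, and the rate is set by the balance between this degeneration and the smoothness of the curves. Slow rates caused by vanishing overlap alone are familiar \citep{KT}. We know of no earlier result that ties the required smoothness to the number of shapes.

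Section \ref{sec:met} contains the model, the estimator, the lower bounds, and a risk formula for arbitrary endpoint distributions. Section \ref{sec:cov} explains why the covariance needs a stronger assumption, and Section \ref{sec:ex} gives an example. The remaining proofs are in Appendix \ref{sec:app}.

\section{Methodology}\label{sec:met}
\subsection{General Setup}\label{ssec:set}
Let $(X_i,d_i)$, $i=1,\dots,n$, with $n\ge2$, be i.i.d.\ copies of $(X,d)$. The endpoint $d$ has distribution $F$ on $[\dm,1]$, where $0<\dm<1$ is known. We observe $d_i$ and the restriction of $X_i$ to $[0,d_i]$. The target is $\mu=\E X$. We write $m_x=\E[X\mid d=x]$, denote sample averages by $\E_n$, and put
\[
u_j=(1-\dm)2^{-j},\qquad t_j=1-u_j,\qquad j\ge0 .
\]
Fix $\beta>0$ and $r=\lceil\beta\rceil-1$. The curve $X$ is a random element of $C^r[0,1]$, and
\[
\|f\|_\beta=\max_{k\le r}\|f^{(k)}\|_\infty+\sup_{s\ne t}\frac{|f^{(r)}(s)-f^{(r)}(t)|}{|s-t|^{\beta-r}} .
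\]
The norm and inner product of $L^2[0,\dm]$ are $\|\cdot\|_\circ$ and $\ip{\cdot}{\cdot}_\circ$. For a finite-dimensional space $S$ of functions, $X^{S^\perp}$ is the projection of $X$ on the orthogonal complement of $S$ in $L^2[0,1]$. Let $\cP(L,B)$ be the class of laws of $(X,d)$ with the following two properties.
\begin{itemize}
\item[(H)] $\E[\|X\|_\beta^4\mid d]\le L^4$ almost surely.
\item[(U$^K$)] There is an unknown linear space $S$ with $\dim S\le K$ such that $X^{S^\perp}\indep d$ and
\begin{equation}\label{eq:vis}
\|s\|_\beta\le B\|s\|_\circ\quad\text{for all }s\in S.
\end{equation}
\end{itemize}
A finite-dimensional space of $\beta$-H\"older functions satisfies the visibility condition \eqref{eq:vis} for some $B$ exactly when none of its nonzero elements vanishes on $[0,\dm]$. The condition cannot be dropped: if $\psi$ is supported in $(t_1,1)$, the curves $\pm\one\{d\le t_1\}\psi$ produce identical data. Violation (V$^K$) of \citet{LR} is the case where $S$ consists of the polynomials of degree less than $K$, and their Violation (V) is the case $K=1$. We write $B_K$ for the best constant in \eqref{eq:vis} for these polynomials.

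Condition (U$^K$) implies
\begin{equation}\label{eq:mean}
m_x-\mu\in S\quad\text{for $F$-almost all }x.
\end{equation}
The part of the curve that is always observed is collected in
\[
Z=(1,X|_{[0,\dm]})\in\HH=\R\times L^2[0,\dm],\qquad z(x)=\E[Z\mid d=x],\qquad \bar z=\E Z .
\]
We call $(F,z)$ the \emph{design}, and we call the functions $x\mapsto\ip{v}{z(x)}$, $v\in\HH$, the \emph{loadings}. They are bounded and include the constants. By \eqref{eq:mean} they form a subspace of $L^2(F)$ of dimension at most $K+1$. A design is regular if it satisfies the following condition.
\begin{itemize}
\item[(R)] $F$ has a density with $1/M\le f_d\le M$ on $[\dm,1]$. Moreover, $z(x)=\sum_{k=0}^Kg_k(x)h_k$ with $h_k\in\HH$ and $|g_k(1-u)-u^k|\le Mu^{k+1}$ for $0\le u\le u_0$.
\end{itemize}
The second part holds for some $M$ whenever $z$ has such an expansion with coefficient functions in $C^{K+1}[\dm,1]$ whose Wronskian at $1$ is nonzero. Indeed, a change of basis then gives $g_k(1-u)=u^k+O(u^{K+1})$. The $h_k$ may be small, zero or linearly dependent, so arbitrarily weak dependence and the MCAR case are included. We write $\cP_R$ for the laws in $\cP(L,B)$ that satisfy (R).

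For a class $\mathcal Q$ of laws, the two minimax risks are
\[
\Rint(\mathcal Q)=\inf_{\tilde\mu}\sup_{\mathcal Q}\E\int_0^1(\tilde\mu-\mu)^2,\qquad
\Rend(\mathcal Q)=\inf_{\tilde\mu}\sup_{\mathcal Q}\E(\tilde\mu(1)-\mu(1))^2 .
\]
They will be expressed through
\[
\rho_n(p)=\begin{cases}n^{-1}&\text{if }p>2K+1,\\ n^{-1}\log n&\text{if }p=2K+1,\\ n^{-p/(2K+1)}&\text{if }0<p<2K+1.\end{cases}
\]
Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\dm,\beta,K,L,B,M$.

\subsection{A Balanced FTC-Estimator}
Let $T_jf$ equal $f$ on $[0,t_j]$, and let it equal the Taylor polynomial of $f$ at $t_j$ of degree $r$ on $(t_j,1]$. Put $\Delta_j=T_j-T_{j-1}$. Then $T_0X$ is always observed, and $\Delta_jX$ is observed if $d>t_j$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|f-T_jf\|_\infty\le u_j^\beta\|f\|_\beta,\qquad
|\Delta_jf(t)|\le Cu_j^\beta\|f\|_\beta\one\{t>t_{j-1}\}.
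\end{equation}
For $r=0$ we have $\Delta_jf(t)=f(t\wedge t_j)-f(t\wedge t_{j-1})$, so summing over $j$ is a discrete form of the FTC. With unknown shapes, the plain average of the observed increments is biased. We therefore weight the curves that are still observed so that their initial parts reproduce the average initial part of the full sample.

\begin{definition}[Balanced FTC-mean]\label{def:est}
Let $\cW_{j,l,q}$ be the space of functions that are polynomials of degree at most $q$ on $(t_{j+l},1]$ and zero elsewhere. For $1\le j\le n$, let $\widehat w_j$ minimize
\begin{equation}\label{eq:crit}
\big\|\E_n[w(d)Z]-\E_nZ\big\|^2+\frac{(l+1)^2(q+1)^3}{n}\,\E_n[w(d)^2]
\end{equation}
over $0\le l,q\le n$ and $w\in\cW_{j,l,q}$, with ties broken in a fixed order. The estimator is
\[
\widehat\mu=\E_n[T_0X]+\sum_{j=1}^n\E_n[\widehat w_j(d)\,\Delta_jX].
\]
\end{definition}
For fixed $(l,q)$, minimizing \eqref{eq:crit} is a ridge regression and determines the values $w(d_i)$ uniquely. The estimator uses only $\dm$ and $r$. In particular, it does not require the number of shapes.

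\begin{theorem}\label{th:up}
Let $K\ge0$ and $\beta>0$. Uniformly over $\cP_R$:
\begin{itemize}
\item[(a)] $\E\int_0^1(\widehat\mu-\mu)^2\le C\rho_n(2\beta+1)$.
\item[(b)] $\E(\widehat\mu(t)-\mu(t))^2\le C_t/n$ for each $t<1$, where $C_t$ also depends on $t$.
\item[(c)] If $\beta\ne K+1/2$, then $\E(\widehat\mu(1)-\mu(1))^2\le C\rho_n(2\beta)$. If $\beta=K+1/2$, this bound is attained by a sample-splitting modification that uses $K,L,B,M$.
\end{itemize}
\end{theorem}

For comparison, suppose that $S$ is known. Let $\Pi X\in S$ be the least squares fit to $X$ on $[0,\dm]$. It is always observed, and $\|\Pi X\|_\beta\le B\|X\|_\beta$. The remainder $X-\Pi X$ is a function of $X^{S^\perp}$ and hence independent of $d$. Averaging $\Pi X$ and applying Theorem \ref{th:up} with $K=0$ to the remainder gives integrated risk $O(1/n)$ for every $\beta>0$, and risk $O(1/n)$ at $t=1$ for every $\beta>1/2$.

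\subsection{Lower Bounds}
The slower rates for unknown shapes cannot be improved, even if the design is disclosed. For $P_0\in\cP(L/2,B/2)$, let $\cP[P_0]$ be the set of laws in $\cP(L,B)$ with the same design as $P_0$.

\begin{theorem}\label{th:low}
Let $K\ge1$ and $P_0\in\cP(L/2,B/2)$. Suppose that $F$ has a bounded density and that some loading $g$ satisfies $\E g(d)\ne0$ and $g(1-u)=O(u^K)$. Then, with $c>0$ depending also on $P_0$,
\[
\Rint(\cP[P_0])\ge c\rho_n(2\beta+1),\qquad \Rend(\cP[P_0])\ge c\rho_n(2\beta).
\]
\end{theorem}
Such a loading is not exceptional. If the loadings are in $C^K[\dm,1]$ and have the full dimension $K+1$, then the $K$ linear equations $g(1)=\dots=g^{(K-1)}(1)=0$ have a nonzero solution. The only further requirement on it is a nonzero mean.

In particular, take $d$ uniform and $X(t)=\epsilon\sum_{k=1}^K(1-d)^kt^{k-1}$ with small $\epsilon>0$. This law satisfies (V$^K$) and (R), and $(1-x)^K$ is a loading. Since (R) concerns only the design, Theorems \ref{th:up} and \ref{th:low} give the main result.

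\begin{corollary}\label{cor}
Let $K\ge1$, $\beta>0$, $L>0$, $B\ge2B_K$ and $M\ge1/(1-\dm)$. Then
\[
\Rint(\cP_R)\asymp\rho_n(2\beta+1),\qquad \Rend(\cP_R)\asymp\rho_n(2\beta).
\]
The first risk is $O(1/n)$ if and only if $\beta>K$, and the second if and only if $\beta>K+1/2$.
\end{corollary}
The shapes used for this lower bound are smooth and coincide with the monomials on $[0,\dm]$. At the price of a smaller constant $c$, they can be taken arbitrarily close to the monomials in $\|\cdot\|_\beta$.

\subsection{Generalizations}
We now drop (R), so that $F$ may have atoms and gaps and the loadings need only be measurable. For $\dm\le t<1$ define
\[
\Sigma_t=\E[z(d)\otimes z(d)\one\{d>t\}],\qquad e_n(t)=\ip{\bar z}{(I+n\Sigma_t)^{-1}\bar z}.
\]
Quadratic forms of this type are classical in the minimax estimation of linear functionals \citep{Donoho}. Here $1/e_n(t)$ acts as the effective sample size at $t$.

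\begin{theorem}\label{th:gen}
For every $P_0\in\cP(L/2,B/2)$ and every $n\ge2$,
\[
\Rint(\cP[P_0])\asymp\int_{\dm}^1(1-t)^{2\beta}e_n(t)\,dt,\qquad
\Rend(\cP[P_0])\ge c\int_{\dm}^1(1-t)^{2\beta-1}e_n(t)\,dt .
\]
The constants depend only on $\dm,\beta,L,B$.
\end{theorem}
The estimator behind this upper bound uses the design. We do not claim that $\widehat\mu$ attains it for irregular designs. Its pointwise behavior, however, needs only the following continuous analogue of the rank condition of \citet{CT}.
\begin{itemize}
\item[(I)] Every loading that vanishes $F$-almost everywhere on $(t,1]$, for some $t<1$, has mean zero.
\end{itemize}
For example, (I) holds if $F$ has a positive density and the loadings are real analytic on $(\dm,1)$.

\begin{proposition}\label{pr:id}
For a law in $\cP(L,B)$ satisfying (I), $\E(\widehat\mu(t)-\mu(t))^2=O(1/n)$ for every $t<1$. If $P_0\in\cP(L/2,B/2)$ violates (I), then $\Rint(\cP[P_0])$ is bounded away from zero.
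\end{proposition}
Condition (I) fails in the dependent simulation design of \citet{LR} with $d\in\{1/2,1\}$, where $\one\{x=1/2\}$ is a loading. There the FTC-estimator works because the shape is known, and no estimator is uniformly consistent if it is unknown.

\section{The Covariance Function}\label{sec:cov}
The independence $X^{S^\perp}\indep d$ says nothing about how $X^{S^\perp}$ is coupled with the rest of $X$ given $d$. This is harmless for the mean, but not for the covariance function $\sigma$.

\begin{proposition}\label{pr:cov}
\begin{itemize}
\item[(a)] There are two laws with smooth bounded curves and uniform $d$ that satisfy Violation (V), generate the same observations, and have different covariance functions.
\item[(b)] Suppose that $X=Y+W$, where $Y\indep(W,d)$ and $W$ lies in an unknown finite-dimensional space $S$ satisfying \eqref{eq:vis}. Suppose that $\E[\|Y\|_\beta^8+\|W\|_\beta^8\mid d]$ is bounded and that (I) holds with $Z\otimes Z$ in place of $Z$. Let $s,t\le t_j$ for some $j\ge1$, and compute $\widetilde w_j$ from \eqref{eq:crit} with $Z\otimes Z$ in place of $Z$. Then
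\[
\E_n[\widetilde w_j(d)X(s)X(t)]-\widehat\mu(s)\widehat\mu(t)=\sigma(s,t)+O_p(n^{-1/2}).
\]
\end{itemize}
\end{proposition}
By (a), no covariance estimator is consistent under $X^{S^\perp}\indep d$ alone. The covariance part of Theorem 2.1 in \citet{LR} therefore needs a stronger reading of (V), such as the joint independence in (b). A similar sign construction is used for a different purpose in the supplement of \citet{OHKL}. We do not determine the minimax rate for $\sigma$ on the whole square.

\section{Example: Gaussian Curves}\label{sec:ex}
Let $X$ be Gaussian with $\E\|X\|_\beta^4<\infty$, and let $\zeta\sim N(0,I_K)$ be a vector of continuous affine functionals of $X$. These may involve the unobserved ending. Suppose that the conditional density of $d$ given $X$ depends on $X$ only through $\zeta$ and lies between two positive constants on $[\dm,1]$. Then (H) holds for some $L$. With $\psi_k=\E[\zeta_kX]$, the residual $X-\sum_k\zeta_k\psi_k$ is independent of $\zeta$, and hence of $(\zeta,d)$. So (U$^K$) holds for some $B$ as soon as the $\psi_k$ are linearly independent on $[0,\dm]$. Moreover,
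\[
m_x=\mu+\sum_{k=1}^Ka_k(x)\psi_k,\qquad a_k(x)=\E[\zeta_k\mid d=x].
\]
Condition (R) holds for some $M$ if the $a_k$ are in $C^{K+1}[\dm,1]$ and $\det(a_k^{(l)}(1))_{k,l=1}^K\ne0$.

Now let $K=1$ and let $\zeta_1$ be the standardized average level $\int X$, the quantity associated with $d$ in the price curve application of \citet{LR}. The determinant condition becomes $a_1'(1)\ne0$, and $\psi_1(t)$ is proportional to $\int\sigma(s,t)\,ds$. By \eqref{eq:mean}, Violation (V) then requires the constant function to be an eigenfunction of $\sigma$. Condition (U$^1$) only requires that $\psi_1$ not vanish identically on $[0,\dm]$. For $\beta=1$, Theorem \ref{th:up} gives squared errors $O(1/n)$ at each $t<1$, $O(n^{-1}\log n)$ after integration, and $O(n^{-2/3})$ at $t=1$. The matching lower bounds refer to the class $\cP_R$, not to its Gaussian submodel.

\appendix
\section{Appendix}\label{sec:app}
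\subsection{Auxiliary Results}

\begin{lemma}\label{lem:bridge}
Consider a law in $\cP(L,B)$ and a continuous linear functional $\ell$ on $C^r[0,1]$ with $|\ell(f)|\le\kappa\|f\|_\beta$. There is $\lambda=(\lambda^0,\lambda^1)\in\HH$ with $\|\lambda\|\le\kappa(B+L+BL)$ such that $\ell(s)=\ip{\lambda^1}{s}_\circ$ for $s\in S$ and $\E[\ell(X)\mid d]=\ip{\lambda}{z(d)}$.
\end{lemma}
\pf{Lemma \ref{lem:bridge}}
By \eqref{eq:vis}, $\ell$ has norm at most $\kappa B$ on $(S,\|\cdot\|_\circ)$. Let $\lambda^1$ be its Riesz representer, and put $\lambda^0=\ell(\mu)-\ip{\lambda^1}{\mu}_\circ$. The claims follow from \eqref{eq:mean} and $\|\mu\|_\circ\le\|\mu\|_\beta\le L$.\eop

The next lemma needs no lower bound on the strength of the dependence. In it, $Z$ may take values in any separable Hilbert space, and $z,\bar z$ are defined as before.

\begin{lemma}\label{lem:bal}
Let $\E[\|Z\|^4\mid d]\le L_0^4$. Let $V$ be real with $\E[V^4\mid d]\le\tau^4$ and $\E[V\mid d]=\ip{\lambda}{z(d)}$, where $\|\lambda\|\le\tau$. Let $\cW_\nu$ be finitely many linear spaces of bounded functions, with penalties $\omega_\nu\ge1$ such that $\sum_\nu\dim(\cW_\nu)/\omega_\nu\le3$. Let $(\widehat\nu,\widehat w)$ minimize
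\[
Q(\nu,w)=\|\E_n[w(d)Z]-\E_nZ\|^2+\omega_\nu\E_n[w(d)^2]/n,\qquad w\in\cW_\nu .
\]
Then, for every fixed $\nu$ and $w\in\cW_\nu$, and with $C$ depending only on $L_0$,
\begin{equation}\label{eq:oracle}
\E\big(\E_n[\widehat w(d)V]-\E V\big)^2\le C\tau^2b,\qquad
b=\|\E[w(d)Z]-\bar z\|^2+\frac{1+\omega_\nu\E w(d)^2}{n}.
\end{equation}
\end{lemma}
\pf{Lemma \ref{lem:bal}}
Let $\E'$ denote expectation given $d_1,\dots,d_n$. Suppose that $\xi$ is Hilbert space valued with $\E[\xi\mid d]=0$ and $\E[\|\xi\|^4\mid d]\le\kappa^4$, and that the function $h$ depends only on $d_1,\dots,d_n$. On expanding the fourth power, only terms with paired indices survive. Hence
\begin{equation}\label{eq:four}
\big(\E'\|\E_n[h(d)\xi]\|^4\big)^{1/2}\le\sqrt3\,\kappa^2\,\E_n[h(d)^2]/n .
\end{equation}
Put $\eta=V-\ip{\lambda}{Z}$, so that $\E[\eta\mid d]=0$ and $\E[\eta^4\mid d]\le C\tau^4$. Since $\E V=\ip{\lambda}{\bar z}$,
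\begin{equation}\label{eq:dec}
\E_n[\widehat wV]-\E V=\E_n[\widehat w\eta]+\ip{\lambda}{\E_n[\widehat wZ]-\E_nZ}+\ip{\lambda}{\E_nZ-\bar z}.
\end{equation}
For each $\nu'$ choose a basis $(h_{\nu'k})_k$ of $\cW_{\nu'}$, restricted to the points $d_i$, that is orthonormal for $\E_n$. Put
\[
N=n\sum_{\nu'}\omega_{\nu'}^{-1}\sum_k(\E_n[h_{\nu'k}\eta])^2 .
\]
By \eqref{eq:four} and Minkowski's inequality, $(\E'N^2)^{1/2}\le C\tau^2$. Write $Q=Q(\nu,w)\ge Q(\widehat\nu,\widehat w)$. The Cauchy--Schwarz inequality gives
\[
(\E_n[\widehat w\eta])^2\le\E_n[\widehat w^2]\,\omega_{\widehat\nu}N/n\le QN .
\]
So the square of \eqref{eq:dec} is at most $3Q(N+\tau^2)+3\tau^2\|\E_nZ-\bar z\|^2$. The last term has expectation at most $C\tau^2/n$, and $\E'[Q(N+\tau^2)]\le C\tau^2(\E'Q^2)^{1/2}$. By \eqref{eq:four} with $\xi=Z-z(d)$,
\[
(\E'Q^2)^{1/2}\le2\|\E_n[(w(d)-1)z(d)]\|^2+C\,\E_n[1+\omega_\nu w(d)^2]/n .
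\]
Since $\|z(d)\|\le L_0$, the right side has expectation at most $Cb$.\eop

Let $p_j(x)\in\R^{K+1}$ have the entries $u_j^{-1/2}((1-x)/u_j)^l\one\{x>t_j\}$, $l=0,\dots,K$. Define $A_j:\R^{K+1}\to\HH$ by $A_j\alpha=\E[\alpha^\top p_j(d)Z]$, and let $s_{j0}\ge\dots\ge s_{jK}\ge0$ be its singular values. Under (R) we have $\E|p_j(d)|^2\le(K+1)M$.

\begin{lemma}\label{lem:reg}
Under (R) there is $j_0\ge1$, depending only on $K$ and $M$, such that for all $j\ge j_0$:
\begin{itemize}
\item[(a)] $A_j\alpha_j=\bar z$ for some $\alpha_j$ with $|\alpha_j|\le Cu_j^{-K-1/2}$;
\item[(b)] $s_{j+l,k}\le C2^{-l/2}s_{jk}$ for all $l\ge0$ and all $k$.
\end{itemize}
\end{lemma}
\pf{Lemma \ref{lem:reg}}
Let $\Psi\alpha=\sum_k\alpha^{(k)}h_k$ for $\alpha=(\alpha^{(0)},\dots,\alpha^{(K)})^\top$, and let $\Lambda_j=\operatorname{diag}(u_j^{k+1/2})_{k=0}^K$. Substituting $x=1-u_jy$ gives $A_j=\Psi\Lambda_jG_j$, where
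\[
(G_j)_{kl}=\int_0^1u_j^{-k}g_k(1-u_jy)\,y^lf_d(1-u_jy)\,dy .
\]
This entry differs by at most $M^2u_j$ from $\int_0^1y^{k+l}f_d(1-u_jy)\,dy$. The latter matrix lies between $1/M$ and $M$ times the positive definite Hilbert matrix. Thus $\|G_j\|+\|G_j^{-1}\|\le C$ for $j\ge j_0$, with $j_0$ as stated.

We have $\bar z=\Psi\bar g$, where $\bar g=(\E g_k(d))_k$ has entries bounded by $1+M$. So $\alpha_j=G_j^{-1}\Lambda_j^{-1}\bar g$ proves (a). For (b), write $A_{j+l}=A_j(G_j^{-1}\Lambda_j^{-1}\Lambda_{j+l}G_{j+l})$. The matrix in parentheses has norm at most $C2^{-l/2}$.\eop

Finally, splitting the sum where $nu_j^{2K+1}$ crosses $1$ shows that, for fixed $p>0$,
\begin{equation}\label{eq:sum}
\sum_{j\ge0}u_j^p\min\{1,(nu_j^{2K+1})^{-1}\}\asymp\rho_n(p).
\end{equation}

\subsection{Proofs of the Main Results}

\pf{Theorem \ref{th:up}}

\noindent\textbf{I: A bound for any design.}
The spaces in Definition \ref{def:est} satisfy the assumption of Lemma \ref{lem:bal}, because $\sum_{l,q\ge0}(l+1)^{-2}(q+1)^{-2}<3$. By \eqref{eq:taylor} and Lemma \ref{lem:bridge}, that lemma applies to $V=\Delta_jX(t)$ with $\tau=Cu_j^\beta\one\{t>t_{j-1}\}$. Let $b_j$ be the value of $b$ in \eqref{eq:oracle} for any fixed admissible weight at level $j$. The term $\E_n[T_0X](t)$ has variance at most $C/n$, and $\|\mu-T_n\mu\|_\infty\le Lu_n^\beta\le Cn^{-1/2}$. Therefore
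\begin{equation}\label{eq:point}
\big(\E(\widehat\mu(t)-\mu(t))^2\big)^{1/2}\le Cn^{-1/2}+C\sum_{j=1}^nu_j^\beta b_j^{1/2}\one\{t>t_{j-1}\}.
\end{equation}
On $(t_{i-1},t_i]$, which has length $u_i$, the Cauchy--Schwarz inequality bounds the square of the sum by $Cu_i^{-1/2}\sum_{j\le i\wedge n}u_j^{2\beta+1/2}b_j$. Since $\sum_{i\ge j}u_i^{1/2}\le Cu_j^{1/2}$, it follows that
\begin{equation}\label{eq:int}
\E\int_0^1(\widehat\mu-\mu)^2\le C/n+C\sum_{j=1}^nu_j^{2\beta+1}b_j .
\end{equation}

\noindent\textbf{II: Regular designs.}
The choice $w=0$ gives $b_j\le C$. If $n\ge\max(j_0,K)$, we may instead take $w=\alpha_i^\top p_i\in\cW_{j,i-j,K}$ with $i=\max(j,j_0)$. Its penalty factor is bounded, and Lemma \ref{lem:reg}(a) gives $\E[w(d)Z]=\bar z$ and $\E w(d)^2\le Cu_j^{-2K-1}$. Enlarging $C$ to cover the remaining values of $n$, we may thus take
\[
b_j\le C\min\{1,(nu_j^{2K+1})^{-1}\}.
\]
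Part (a) follows from \eqref{eq:int} and \eqref{eq:sum}. Part (b) follows from \eqref{eq:point}, where for $t<1$ the number of nonzero terms is bounded in $n$. Let $J$ be the least integer $j\ge0$ with $nu_j^{2K+1}\le1$. For $t=1$, the sum in \eqref{eq:point} is at most
\[
Cn^{-1/2}\sum_{j<J}u_j^{\beta-K-1/2}+Cu_J^\beta .
\]
This proves (c) for $\beta\ne K+1/2$.

\medskip
\noindent\textbf{III: The case $\beta=K+1/2$.}
Here the last display gives only the squared error $(\log n)^2/n$. To remove one logarithm we use a doubly robust correction \citep[see][]{BKMNSU}, with the two nuisance estimates taken from separate subsamples as in \citet{NR}. For bounded $n$ the estimator $0$ suffices, so assume $n\ge3$ and $J\ge j_0$. Note that $J\le C\log n$.

We have $|\mu(1)-T_J\mu(1)|\le Ln^{-1/2}$. By I and II, the term $\E_n[T_0X](1)$ together with the terms $j<j_0$ of $\widehat\mu(1)$ estimates $T_{j_0-1}\mu(1)$ with squared error at most $C/n$. It remains to estimate $\vartheta=\sum_{j=j_0}^J\Delta_j\mu(1)$.

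Put $V_j=u_j^{-\beta}\Delta_jX(1)$, so that $|V_j|\le C\|X\|_\beta$. Lemmas \ref{lem:bridge} and \ref{lem:reg} provide $\lambda_j$, $\alpha_j$ and a known constant $C_1$ with
\[
\E[V_j\mid d]=\ip{\lambda_j}{z(d)},\quad\|\lambda_j\|\le C_1,\qquad A_j\alpha_j=\bar z,\quad|\alpha_j|\le C_1u_j^{-\beta}.
\]
Split the sample into three parts of size at least $\lfloor n/3\rfloor$, with averages $\E^{(1)},\E^{(2)},\E^{(3)}$. Let $\widehat\alpha_j$ and $\widehat\lambda_j$ be the minimum norm solutions of
\[
\min_{|\alpha|\le C_1u_j^{-\beta}}\big\|\E^{(1)}[(\alpha^\top p_j(d)-1)Z]\big\|,\qquad
\min_{\|\lambda\|\le C_1}\big|\E^{(2)}[p_j(d)(V_j-\ip{\lambda}{Z})]\big| .
\]
The population criteria are $\|A_j(\alpha-\alpha_j)\|$ and $|A_j^*(\lambda-\lambda_j)|$, and both have minimum zero. The variables $Z$, $p_j(d)\otimes Z$ and $p_j(d)V_j$ have second moments at most $C$. Hence the largest deviations of the empirical criteria from the population criteria, over the two balls, have second moments at most $Cu_j^{-2\beta}/n$ and $C/n$. At an empirical minimizer, the population criterion is at most twice the largest deviation. So the independent errors $x_j=u_j^\beta(\widehat\alpha_j-\alpha_j)$ and $y_j=\widehat\lambda_j-\lambda_j$ satisfy
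\begin{equation}\label{eq:xy}
|x_j|,\ \|y_j\|\le2C_1,\qquad\E\|A_jx_j\|^2+\E|A_j^*y_j|^2\le C/n .
\end{equation}
Define
\[
\widehat\vartheta=\E^{(3)}\sum_{j=j_0}^Ju_j^\beta\Big[\ip{\widehat\lambda_j}{Z}+\widehat\alpha_j^\top p_j(d)\big(V_j-\ip{\widehat\lambda_j}{Z}\big)\Big].
\]
All of this is computable, since $V_j$ is needed only when $d>t_j$. The averaged variable is bounded in absolute value by $C(1+\|X\|_\beta)(1+\sum_{j\le J}u_j^{-1/2}\one\{d>t_j\})$. The geometric sum is at most a constant times its last nonzero term. So the second moment is at most $C+C\sum_{j\le J}u_j^{-1}\mathbb P(d>t_j)\le CJ$. Given the first two subsamples, $\widehat\vartheta$ therefore has variance at most $CJ/n$. Its conditional bias is
\[
\sum_{j=j_0}^Ju_j^\beta\ip{y_j}{\bar z-A_j\widehat\alpha_j}=-\sum_{j=j_0}^J\ip{y_j}{A_jx_j}=-\sum_{k=0}^K\sum_{j=j_0}^Js_{jk}x_{jk}y_{jk}.
\]
Here $x_{jk}$ and $y_{jk}$ are the coordinates along the singular vectors of $A_j$, and terms with $s_{jk}=0$ are zero. Put $\varsigma_{jk}=\sqrt n\,s_{jk}$. By \eqref{eq:xy}, both $\E x_{jk}^2$ and $\E y_{jk}^2$ are at most $C\min(1,\varsigma_{jk}^{-2})$. By independence,
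\[
\big(\E(s_{jk}x_{jk}y_{jk})^2\big)^{1/2}\le Cn^{-1/2}\min(\varsigma_{jk},1/\varsigma_{jk}).
\]
Fix $k$, and let $i$ be the last index in $[j_0,J]$ with $\varsigma_{ik}\ge1$, or $i=j_0-1$ if there is none. Lemma \ref{lem:reg}(b) gives $1/\varsigma_{jk}\le C2^{-(i-j)/2}$ for $j_0\le j\le i$, and $\varsigma_{jk}\le C2^{-(j-i-1)/2}$ for $i<j\le J$. The sum of the minima over $j$ is thus bounded. So the conditional bias has second moment at most $C/n$, and $\E(\widehat\vartheta-\vartheta)^2\le Cn^{-1}\log n$.\eop

\pf{Theorem \ref{th:gen}}
No constant in this proof depends on $K$ or $M$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
e_n(t)=\max_{v\ne0}\frac{\ip{v}{\bar z}^2}{\|v\|^2+n\E[\ip{v}{z(d)}^2\one\{d>t\}]} .
\end{equation}
So $e_n$ is nondecreasing, and $v=(1,0)$ shows that $e_n\ge1/(n+1)$. Write $\bar e_j=e_n(t_j)$. By monotonicity, for fixed $p>0$,
\begin{equation}\label{eq:dyad}
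\int_{\dm}^1(1-t)^{p-1}e_n(t)\,dt\asymp\sum_{j\ge0}u_j^p\bar e_j .
\end{equation}
Put $v_j=\bar e_j^{-1/2}(I+n\Sigma_{t_j})^{-1}\bar z$. Then
\begin{equation}\label{eq:vj}
\ip{v_j}{\bar z}=\bar e_j^{1/2},\qquad\|v_j\|^2+n\E[\ip{v_j}{z(d)}^2\one\{d>t_j\}]=1 .
\end{equation}

\noindent\textbf{I: Upper bound.}
The function $w_j(x)=n\bar e_j^{1/2}\ip{v_j}{z(x)}\one\{x>t_j\}$ is the same for all laws in $\cP[P_0]$. It satisfies $\E[w_j(d)Z]-\bar z=-\bar e_j^{1/2}v_j$. In Definition \ref{def:est}, use at level $j$ the single space spanned by $w_j$, with penalty factor $1$. The derivation of \eqref{eq:int} is unchanged, and \eqref{eq:vj} gives $b_j=\bar e_j+1/n$. The upper bound follows from \eqref{eq:dyad} and $1/n\le2\bar e_j$.

\medskip
\noindent\textbf{II: A family of laws with the same design.}
Let $\phi\in C^\infty(\R)$ vanish on $(-\infty,0]$ and be constant on $[1,\infty)$. Put $\phi_j(t)=u_j^\beta\phi((t-t_j)/u_{j+1})$. There is a constant $C_\phi$ such that, for every $J\ge0$,
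\begin{equation}\label{eq:holder}
\Big\|\sum_{j=0}^J\gamma_j\phi_j\Big\|_\beta\le C_\phi\max_j|\gamma_j| .
\end{equation}
To see this, let $f$ be the sum and let $\max_j|\gamma_j|\le1$. For $k\le r$ we have $\|f^{(k)}\|_\infty\le C\sum_ju_j^{\beta-k}\le C$. The derivatives $\phi_j^{(r+1)}$ vanish outside the disjoint intervals $(t_j,t_{j+1})$, so $|f^{(r+1)}(t)|\le C(1-t)^{\beta-r-1}$. Integration gives $|f^{(r)}(s)-f^{(r)}(t)|\le C|s-t|^{\beta-r}$.

Let $m^0_x$, $\mu^0$ and $S_0$ belong to $P_0$. Let $d\sim F$, and let $\varepsilon_0,\dots,\varepsilon_J$ be i.i.d., independent of $d$, with density $\cos^2(\pi y/2)$ on $[-1,1]$. For $\theta\in[-1,1]^{J+1}$ define
\[
X^\theta=m^0_d+\delta\sum_{j=0}^JU_j\phi_j,\qquad U_j=\theta_j\ip{v_j}{z(d)}+\varepsilon_j ,
\]
where $\delta>0$ is fixed with $\delta C_\phi(2+L)\le L/2$ and $\delta C_\phi\le B/2$. Since $|U_j|\le2+L$, \eqref{eq:holder} gives $\|X^\theta\|_\beta\le L$. All $\phi_j$ vanish on $[0,\dm]$, so the design is that of $P_0$. For $s\in S_0$ put
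\[
\Gamma_\theta s=s+\delta\sum_{j=0}^J\theta_j\ip{v_j}{(0,s|_{[0,\dm]})}\phi_j ,
\]
and let $S_\theta=\Gamma_\theta S_0$. Then $\dim S_\theta\le K$ and $\|\Gamma_\theta s\|_\beta\le B\|s\|_\circ=B\|\Gamma_\theta s\|_\circ$. By \eqref{eq:vj},
\[
X^\theta=\mu^\theta+\Gamma_\theta(m^0_d-\mu^0)+\delta\sum_{j=0}^J\varepsilon_j\phi_j,\qquad
\mu^\theta=\E X^\theta=\mu^0+\delta\sum_{j=0}^J\theta_j\bar e_j^{1/2}\phi_j .
\]
Hence the projection of $X^\theta$ on $S_\theta^\perp$ is a function of the $\varepsilon_j$ and is independent of $d$. The law of $(X^\theta,d)$ therefore lies in $\cP[P_0]$.

\medskip
\noindent\textbf{III: Testing.}
We use the methods of Le Cam and Assouad \citep[Ch.~2]{Tsy}. One observation is a function, not depending on $\theta$, of $d$ and of those $U_j$ with $t_j<d$. Write $\mathrm{Hel}^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance between densities $p$ and $q$. The square root of the density of $\varepsilon_j$ has a weak derivative of $L^2$ norm $\pi/2$. Two translates at distance $h$ thus have $\mathrm{Hel}^2\le\pi^2h^2/4$. Since $\mathrm{Hel}^2$ is subadditive over products, \eqref{eq:vj} shows that the laws of the sample under $\theta$ and $\theta'$ satisfy
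\[
\mathrm{Hel}^2\le\frac{\pi^2}{4}\sum_j(\theta_j-\theta_j')^2\,n\E[\ip{v_j}{z(d)}^2\one\{d>t_j\}]\le\frac{\pi^2}{4}|\theta-\theta'|^2 .
\]
If $|\theta-\theta'|\le1/2$, their total variation distance is at most $\pi/4$. If, in addition, a Hilbert space valued target takes values at distance $D$ under $\theta$ and $\theta'$, then the average of the two squared error risks of any estimator is at least $(1-\pi/4)D^2/4$.

For the integrated risk, take $\phi\ne0$ supported in $[0,1]$ and draw $\theta$ uniformly from $\{\pm1/4\}^{J+1}$. Changing the sign of $\theta_j$ moves $\mu^\theta$ by a squared distance $cu_j^{2\beta+1}\bar e_j$ in $L^2(t_j,t_{j+1})$. Applying the two-point bound on each of these intervals and summing gives $\Rint(\cP[P_0])\ge c\sum_{j\le J}u_j^{2\beta+1}\bar e_j$.

For the risk at $t=1$, take $\phi=1$ on $[1,\infty)$, so that $\phi_j(1)=u_j^\beta$. Compare $\theta$ with $-\theta$, where $\theta_j$ is proportional to $u_j^\beta\bar e_j^{1/2}$ and $|\theta|=1/4$. This gives $\Rend(\cP[P_0])\ge c\sum_{j\le J}u_j^{2\beta}\bar e_j$. In both bounds let $J\to\infty$ and use \eqref{eq:dyad}.\eop

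\pf{Theorem \ref{th:low}}
Write $g(x)=\ip{v}{z(x)}$. The assumptions give $\E[g(d)^2\one\{d>1-u\}]\le Cu^{2K+1}$, with $C$ depending on $P_0$. By \eqref{eq:var},
\[
e_n(1-u)\ge\frac{(\E g(d))^2}{\|v\|^2+Cnu^{2K+1}}\ge c\min\{1,(nu^{2K+1})^{-1}\}.
\]
Now apply Theorem \ref{th:gen}, \eqref{eq:dyad} and \eqref{eq:sum}.\eop

\pf{Proposition \ref{pr:id}}
Assume (I) and fix $j$. The vectors $\E[w(d)Z]$ with $w\in\bigcup_q\cW_{j,0,q}$ form a finite-dimensional space. Suppose that $\bar z$ is not in it. Then some $v$ is orthogonal to this space but not to $\bar z$. The loading $\ip{v}{z(\cdot)}$ has nonzero mean and is orthogonal to all polynomials in $L^2(F|_{(t_j,1]})$. It therefore vanishes $F$-almost everywhere on $(t_j,1]$, contradicting (I). So $\E[w(d)Z]=\bar z$ for a fixed $w\in\cW_{j,0,q}$ and some $q$. Hence $b_j=O(1/n)$, and \eqref{eq:point} gives the first claim.

If (I) fails for the loading $\ip{v}{z(\cdot)}$, then \eqref{eq:var} gives $e_n(t)\ge\ip{v}{\bar z}^2/\|v\|^2>0$ for all $n$ and all $t$ in a fixed interval ending at $1$. Theorem \ref{th:gen} gives the second claim.\eop

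\pf{Proposition \ref{pr:cov}}
(a) Let $d$ be uniform on $[\dm,1]$, so that its median is $t_1$, and let $\varepsilon$ be an independent symmetric random sign. Let $\psi\ne0$ be smooth and supported in $(t_1,1)$, with $\int\psi=0$. Put
\[
X^+=d+\varepsilon+\varepsilon\psi,\qquad X^-=d+\varepsilon+\varepsilon\operatorname{sgn}(d-t_1)\psi .
\]
In both cases the vertical shift $d+\varepsilon$ depends on $d$. The last summand is the projection orthogonal to the constants, and it is independent of $d$. So (V) holds. The two curves coincide if $d>t_1$, and they coincide on $[0,d]$ otherwise. Yet $\operatorname{Cov}(X^+(0),X^+(t))=\operatorname{Var}(d)+1+\psi(t)$, whereas $\operatorname{Cov}(X^-(0),X^-(t))=\operatorname{Var}(d)+1$.

(b) The law lies in $\cP(L,B)$ for some $L$ and $K$. Let $\lambda_s$ be given by Lemma \ref{lem:bridge} for evaluation at $s$, and put $\eta_s=X(s)-\ip{\lambda_s}{Z}$. Then $\E\eta_s=0$. Since $W(s)=\ip{\lambda_s^1}{W}_\circ$, the variable $\eta_s$ is a function of $Y$. As $Y\indep(W,d)$, neither $\E[\eta_s\eta_t\mid d]$ nor $\E[\eta_sZ\mid d]$ depends on $d$, and the same holds with $s$ and $t$ exchanged. Thus
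\[
\E[X(s)X(t)\mid d]=\text{const}+\ip{\lambda_s\otimes\lambda_t}{\E[Z\otimes Z\mid d]} .
\]
The constant $1$ is a coordinate of $Z\otimes Z$, so Lemma \ref{lem:bal} applies to $V=X(s)X(t)$ and $Z\otimes Z$. The values of $\E[Z\otimes Z\mid d]$ span a finite-dimensional space, because they are an affine function of $\E[W\mid d]$ and $\E[W\otimes W\mid d]$. The proof of Proposition \ref{pr:id} now gives $b=O(1/n)$ in \eqref{eq:oracle}. Finally, (I) for $Z\otimes Z$ implies (I) for $Z$, so $\widehat\mu(s)$ and $\widehat\mu(t)$ are $\sqrt n$-consistent.\eop

\end{document}
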